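# The dimension-free minimax exponent for strongly convex objectives with smooth, strongly mixing losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurately the minimizer of a $\mu$-strongly convex objective, $0<\mu<1$, can be learned from $N$ stationary, strongly mixing losses when the guarantee may not depend on the dimension. The losses are $1$-smooth, possibly non-convex, and have bounded gradients at the origin. The minimizer lies in the unit ball, and the Hessian of the objective is Lipschitz at the minimizer, with a fixed constant of at least $16$. For every positive summable bound on the mixing coefficients, however fast it decays, we prove that the minimax mean squared error is
$$N^{-\frac4\pi\arctan\sqrt\mu+o(1)}.$$
The rate $1/N$ is therefore out of reach for every condition number above one. The lower bound covers all estimates, even those that see the losses in full; its instances depend on $N$ and have very large dimension. A streaming method with implicit mini-batch steps and a known horizon comes arbitrarily close to the exponent.

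*Keywords:* stochastic optimization, streaming, strong mixing, minimax lower bounds, Hilbert matrix

## 1. Introduction

A major attraction of stochastic gradient methods is that their guarantees involve convexity, smoothness and noise, but not the number of parameters. It is natural to expect the same for a dependent data stream, provided that the dependence fades quickly.

Godichon-Baggioni, Werge and Wintenberger (2022), hereafter GWW, prove bounds of this kind for streaming mini-batch methods with possibly non-convex losses. Their main hypothesis, Assumption 1-p, controls the conditional bias of a batch gradient at parameters computed from the past. They suggest checking it with moment inequalities for strongly mixing sequences (Rio, 2017). This would give mean squared errors of order almost $N^{-1/2}$, whatever the condition number. However, those inequalities concern a deterministic parameter. What strong mixing yields on its own is thus a separate question.

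Under the more restrictive $\beta$- and $\phi$-mixing conditions, dimension-free guarantees are known (Agarwal and Duchi, 2013; Duchi et al., 2012). The known lower bounds charge a factor such as a mixing or hitting time (Duchi et al., 2012; Bresler et al., 2020; Even, 2023; Sarkar et al., 2026). Under strong mixing, fast rates have been obtained with covering number assumptions (Steinwart and Christmann, 2009). Strong mixing is also known not to provide couplings in Hilbert spaces (Dehling, 1983). We know of no earlier result that determines its statistical cost for strongly convex objectives.

**Contributions.** We keep smoothness, strong convexity and the Hessian condition of GWW, and we replace their Assumption 1-p by strong mixing. In the worst case over the dimension, we prove the following.

- No estimate has a mean squared error of smaller order than $N^{-\omega}$, where $\omega=\frac4\pi\arctan\sqrt\mu$. This holds at any prescribed mixing rate.
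- For every $\varepsilon>0$, a streaming method achieves $N^{-\omega+\varepsilon}$ if the mixing coefficients are summable and the horizon is known.
- With schedules that do not depend on the horizon, the unprojected streaming gradient method of GWW and its average are not uniformly consistent, even for convex quadratic losses.

The theorems of GWW under their own Assumption 1-p are not contradicted. Our results identify the best dimension-free exponent available when only mixing is assumed.

**Organization.** Section 2 defines the model. Section 3 states and discusses the two theorems, and Section 4 treats the methods of GWW. Section 5 lists open points, and Section 6 contains the proofs.

## 2. Problem Formulation

Let $(l_i)_{i\in\mathbb Z}$ be a strictly stationary sequence of random $C^1$ functions on $\mathbb R^d$ with $l_i(0)=0$. The objective is $L(\theta)=\mathbb E[l_i(\theta)]$. An *estimate* $\hat\theta$ is any measurable function of $l_1,\dots,l_N$ and an independent random seed. In particular, it may evaluate every loss at every point.

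### 2.1. Smooth Losses and Strongly Convex Objectives

**Assumption 1** (smoothness and noise). *Almost surely, $\nabla l_i$ is $1$-Lipschitz and $\|\nabla l_i(0)\|\le1$.*

**Assumption 2** (objective). *The function $L$ is $C^2$ and $\mu$-strongly convex, with $\mu\in(0,1)$. Its minimizer satisfies $\|\theta^*\|\le1$, and for all $\theta$,*
$$\|\nabla^2L(\theta)-\nabla^2L(\theta^*)\|\le C'_\nabla\|\theta-\theta^*\|.\tag{1}$$

Thus $1/\mu$ plays the role of the condition number. Condition (1) is condition (9) of GWW at the minimizer, which is where they need it. As in their work, the individual losses need not be convex.

### 2.2. Dependence

The strong mixing coefficient $\alpha(k)$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\sigma(l_i:i\le0)$ and $B\in\sigma(l_i:i\ge k)$. Fix a sequence of positive numbers $(\bar\alpha_k)_{k\ge1}$.

**Assumption 3** (strong mixing). *For all $k\ge1$, $\alpha(k)\le\bar\alpha_k$.*

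At a deterministic parameter, such a stream behaves like an independent one, in every dimension.

**Lemma 1.** *Under Assumptions 1 and 3, for every deterministic $\theta$,*
$$\mathbb E\Big\|\frac1n\sum_{i=1}^n\nabla l_i(\theta)-\nabla L(\theta)\Big\|^2\le\Big(1+16\sum_k\bar\alpha_k\Big)\frac{(1+\|\theta\|)^2}{n}.$$

Let $\mathcal P_d$ be the set of laws of streams on $\mathbb R^d$ that satisfy Assumptions 1 to 3. We study the dimension-free minimax risk
$$\mathcal R_N=\sup_{d\ge1}\ \inf_{\hat\theta}\ \sup_{\mathbb P\in\mathcal P_d}\mathbb E\|\hat\theta-\theta^*\|^2 .$$

## 3. Convergence Analysis

Throughout, we write
$$q=\frac{1-\mu}{1+\mu},\qquad \omega=\frac4\pi\arctan\sqrt\mu=\frac2\pi\arccos q\in(0,1).$$

### 3.1. A Lower Bound for All Estimates

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Let $\mu\in(0,1)$ and $C'_\nabla\ge16$, and let $(\bar\alpha_k)$ be any positive sequence. For every $N\ge1$ there is a dimension $d$ in which every estimate satisfies*
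$$\sup_{\mathbb P\in\mathcal P_d}\mathbb E\|\hat\theta-\theta^*\|^2\ge c_0\,q^2N^{-\omega}.$$

**Sketch of proof.** The minimizer is built from the tensor powers $c,c^{\otimes3},c^{\otimes5},\dots$ of a unit vector $c$. Each loss reveals a noisy copy of $c$, and otherwise treats all unit vectors of a large space alike. The losses share some directions. These are hidden among many more unshared directions, which makes the stream mixing.

A reflection leaves all $N$ losses unchanged and moves $c$ by about $N^{-1/2}$. It therefore moves the tensor powers of degree above $N$ by a constant. Finally, the Hilbert matrix gives a Hessian for which these powers carry a share of order $N^{-\omega}$ of $\|\theta^*\|^2$.

**Related work.** By Lemma 1, if $(\bar\alpha_k)$ is summable, Assumption 1-p of GWW holds at deterministic parameters with $p=2$, $\nu=1/2$ and dimension-free constants. If this extended to parameters computed from the past, their Theorem 1 would give the rate $N^{-\rho/(1+\rho)}$ for every $\rho\in(0,1)$. For $\mu<3-2\sqrt2$ we have $\omega<1/2$, so no estimate has such a guarantee.

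Geometric $\beta$-mixing behaves differently. There one can keep one loss in every $O(\log N)$, couple the retained losses with independent ones (Berbee, 1979), and apply projected stochastic gradient descent (Nemirovski et al., 2009). Under Assumptions 1 and 2 this gives $O(\log N/N)$ in every dimension.

Our construction draws on two earlier ideas. One is the quadratic with a slowly decaying minimizer from oracle complexity (Nesterov, 2018). The other is the use of many decoy directions against empirical risk minimization (Shalev-Shwartz et al., 2010; Feldman, 2016).

**Behavior for small $\mu$.** The constant $c_0$ is absolute, so we may take $\mu=1/(2\log^2N)$ for $N\ge3$. It follows that over all convex objectives, the dimension-free excess risk is at least of order $1/\log^2N$.

### 3.2. A Streaming Method with the Optimal Exponent

Split the stream into consecutive batches, and let $F_t$ be the average gradient of batch $t$. We use *gradient steps* $\theta_t=\theta_{t-1}-F_t(\theta_{t-1})$ and, for $a\in(0,1)$, *$a$-steps*
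$$\xi_t=\theta_{t-1}+aF_t(\xi_t),\qquad\theta_t=\xi_t-a^{-1}F_t(\xi_t).\tag{2}$$
The first equation is a contraction in $\xi_t$ and involves only the current batch.

For an even integer $m$, an *$m$-cycle* consists of the $a_j$-steps with
$$a_j=\frac{\cosh u_j-q}{\cosh u_j+q},\qquad u_j=\frac{j-1/2}{m},\qquad j=1,\dots,m^2,\tag{3}$$
followed by ten gradient steps. The method starts at $0$, takes $k_0$ gradient steps, and then runs $J$ cycles. It uses $T=k_0+J(m^2+10)$ batches of size $\lfloor N/T\rfloor$ and returns $\hat\theta=\theta_T$. If $T>N$, it returns $0$.

**Theorem 2.** *Suppose that Assumptions 1 to 3 hold with $\sum_k\bar\alpha_k<\infty$, and let $\varepsilon>0$. There are $m$ and $k_0$ depending only on $(\varepsilon,\mu,C'_\nabla)$, and $J=O(\log N)$ depending only on $(\varepsilon,\mu,N)$, such that for all $N\ge2$,*
$$\mathbb E\|\hat\theta-\theta^*\|^2\le CN^{-\omega+\varepsilon}.$$
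*The constant $C$ depends only on $\varepsilon$, $\mu$, $C'_\nabla$ and $\sum_k\bar\alpha_k$.*

Together, the two theorems determine the exponent.

**Corollary 1.** *If $\mu\in(0,1)$, $C'_\nabla\ge16$, and $(\bar\alpha_k)$ is positive and summable, then*
$$\lim_{N\to\infty}\frac{\log(1/\mathcal R_N)}{\log N}=\frac4\pi\arctan\sqrt\mu .$$

**Sketch of proof.** We compare the method with its noiseless run. That run is deterministic, so Lemma 1 applies along it. An $a$-step amplifies earlier errors by at most $1/a$, even for non-convex losses. Near $\theta^*$, it multiplies the error along an eigendirection of curvature $\lambda$ by $(1-\lambda/a)/(1-a\lambda)$. The parameters (3) balance these two effects.

**Related work.** Step (2) is a relative of the Peaceman–Rachford step, and an implicit analogue of the ascent–descent step of Foret et al. (2021). The choice (3) follows ideas from alternating direction methods (Wachspress, 1962) and rational approximation (Newman, 1964). The number $\omega$ is the harmonic measure of the unit circle, seen from $0$, in the disk slit along $[\mu,1]$ (see Ahlfors, 1973). The disk reflects the smoothness of the losses and the slit reflects the spectrum of the objective. The proofs do not use this interpretation.

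## 4. Examples

The stochastic streaming gradient method of GWW and its average use batch sizes $n_t$ and learning rates $\gamma_t>0$:
$$\theta_t=\theta_{t-1}-\gamma_tF_t(\theta_{t-1}),\qquad\bar\theta_T=\frac1{N_T}\sum_{t=0}^{T-1}n_{t+1}\theta_t,\qquad N_T=\sum_{t\le T}n_t .$$
They can fail even when started at the minimizer.

Fix $T$ and take $N=N_T$. Section 6.1 constructs sets of labels $\Lambda_i$, all of the same size $D+1$. They contain a common label $o$, and $\Lambda_1,\dots,\Lambda_N$ all contain the labels $\mathsf n_1,\dots,\mathsf n_N$. Give each label other than $o$ an independent uniform unit vector $g$ in $\mathbb R^d$. Let $\Pi_i$ be the orthogonal projection onto the span of the vectors labelled by $\Lambda_i\setminus\{o\}$. For $\tau\in\{1,2\}$, set
$$l_i(\theta)=\tfrac12\|\theta\|^2-\tfrac\tau2\|\Pi_i\theta\|^2-\langle g_{\mathsf n_i},\theta\rangle .$$
By rotation invariance, $L(\theta)=\frac12(1-\tau D/d)\|\theta\|^2$ for $d\ge D$. Assumptions 1 and 2 therefore hold for large $d$, with $\theta^*=0$. Lemma 4 below gives Assumption 3.

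From $\theta_0=0$, the iterates stay in the span of $g_{\mathsf n_1},\dots,g_{\mathsf n_N}$, on which $\Pi_1,\dots,\Pi_N$ are the identity. Hence
$$\theta_t=(1+(\tau-1)\gamma_t)\theta_{t-1}+\gamma_t\bar g_t,$$
where $\bar g_t$ is the mean of the $g_{\mathsf n_i}$ in batch $t$. These means are independent and centered, with $\mathbb E\|\bar g_t\|^2=1/n_t$.

**Convex losses.** For $\tau=1$, we get $\mathbb E\|\theta_T\|^2\ge\gamma_1^2/n_1$ and $\mathbb E\|\bar\theta_T\|^2\ge(1-n_1/N_T)^2\gamma_1^2/n_1$. For a fixed schedule, neither worst-case error tends to zero as $T\to\infty$.

**Non-convex losses.** For $\tau=2$, we get $\mathbb E\|\theta_T\|^2\ge(\gamma_1^2/n_1)\prod_{t=2}^T(1+\gamma_t)^2$. The Robbins–Monro condition $\sum_t\gamma_t=\infty$ then makes the worst-case error diverge.

## 5. Conclusions

For smooth, possibly non-convex losses, strong mixing makes the condition number part of the dimension-free exponent. Under condition (1) with $C'_\nabla\ge16$ and a positive summable mixing bound, that exponent is $\frac4\pi\arctan\sqrt\mu$. Faster mixing does not improve it.

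Several points remain open. Our instances have dimension at least exponential in $N$, and we have not quantified it further, so Theorem 1 says nothing about $N\to\infty$ with $d$ fixed. We have not determined the sub-polynomial factor in $\mathcal R_N$. Without condition (1), Theorem 1 still applies, but the optimal exponent might be smaller.

## 6. Proofs

We begin with Lemma 1, which rests on a covariance inequality of Dehling and Philipp (1982). We recall the short argument.

*Proof of Lemma 1.* Let $X$ and $Y$ take finitely many values in the unit ball, and be measurable with respect to $l_0$ and $l_k$ respectively. Sign-valued functions of $X$ and $Y$ have covariance at most $4\alpha(k)$. By Grothendieck's inequality, replacing signs by vectors of the unit ball in a bilinear form increases its maximum by a factor below $2$ (Krivine, 1979). Thus
$$|\mathbb E\langle X,Y\rangle-\langle\mathbb EX,\mathbb EY\rangle|\le8\alpha(k).$$
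This extends by approximation to all $X,Y$ with values in the unit ball. Expand the square and use $\|\nabla l_i(\theta)\|\le1+\|\theta\|$. $\square$

### 6.1. Proofs for Section 3.1

We construct a Hessian (Lemma 2), a rotation invariant function that carries it (Lemma 3), and a mixing mechanism (Lemma 4). We write $e_1$ for the first basis vector of $\mathbb R^K$ or $\ell^2$.

**Lemma 2** (a heavy-tailed solution). *There is an absolute constant $c_1>0$ such that, for all $\mu$ and $N$, one can find $K>N$ and $q_0,\epsilon>0$ for which*
$$A=\frac{q_0}\pi\Big(\frac1{j+k-1}\Big)_{j,k\le K}+\epsilon I$$
*satisfies $\|A\|<q$, and $z=(I-A)^{-1}e_1$ satisfies $\sum_{k>N}z_k^2\ge c_1q^2N^{-\omega}\|z\|^2$.*

*Proof.* Let $S_{jk}=q/(\pi(j+k-1))$ act on $\ell^2$. Hilbert's inequality gives $\|S\|\le q$ (Hardy et al., 1952). Put $s=(1+\omega)/2\in(1/2,1)$. Then $\sin\pi s=q$, and hence $2(1-s)\le q\le\pi(1-s)$.

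Let $v_k=(k-1/2)^{-s}$ and $w=(I-S)v$. The function $f_j(x)=x^{-s}/(j-1/2+x)$ is convex and decreasing, and $\int_0^\infty f_j=\pi v_j/q$. Therefore
$$w_j=\frac q\pi\sum_{k\ge1}\Big[\int_{k-1}^kf_j-f_j(k-1/2)\Big].$$
Every bracket is non-negative by convexity. Since $f_j$ decreases,
$$w_j\le\frac q\pi\int_0^{1/2}f_j\le\frac{q}{\pi(1-s)(j-1/2)}\le\frac2j .$$
For $j=1$, Chebyshev's integral inequality shows that the first bracket is at least
$$\frac{\log3}{1-s}-2^s\ge\frac{\log3-1}{1-s}.$$
Thus $w_1\ge1/18$.

We have shown that $e_1/18\le w\le(2\pi/q)Se_1$ entrywise. The operator $(I-S)^{-1}$ has non-negative entries. Applying it, we find that $\tilde z=(I-S)^{-1}e_1$ satisfies
$$\frac q{2\pi}v\le\tilde z\le18v .$$
Comparison with integrals gives $\sum_{k>N}v_k^2\ge N^{-\omega}/(2\omega)$ and $\|v\|^2\le4+1/\omega\le5/\omega$. This proves the tail bound for $\tilde z$.

Finally, take $q_0=q-2\epsilon$, so that $\|A\|\le q-\epsilon$. As $\epsilon\to0$ and $K\to\infty$, the matrix $A$, extended by zeros, converges strongly to $S$. The Neumann series then gives $z\to\tilde z$ in $\ell^2$. Halving the constant concludes the proof. $\square$

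Fix this $A$, which is positive definite, and set $H=(I-A)(I+A)^{-1}$. Since $\|A\|<q$, there is $\mu_1\in(\mu,1)$ with $\mu_1I\preceq H\preceq I$.

For a Euclidean space $E$ of dimension at least two, let
$$W(E)=\bigoplus_{k=1}^KE^{\otimes(2k-1)}.$$
An orthogonal map $O$ of $E$ acts on $W(E)$ by $\tilde O=\bigoplus_kO^{\otimes(2k-1)}$. A unit vector $c\in E$ defines an isometry
$$V_c:\mathbb R^K\to W(E),\qquad V_cx=(x_kc^{\otimes(2k-1)})_{k\le K}.$$
We have $\tilde OV_c=V_{Oc}$ and $V_{c'}^\top V_c=\operatorname{diag}(\langle c,c'\rangle^{2k-1})$.

An *$\eta$-cutoff* is a smooth radial function $\chi$ with values in $[0,1]$ such that $\|\nabla\chi(x)\|\le\eta/\|x\|$ and $\|\nabla^2\chi(x)\|\le\eta/\|x\|^2$. Slowly varying functions of $\log\|x\|$ give cutoffs that pass between $0$ and $1$ across an annulus whose ratio of radii depends only on $\eta$. Suppose that $F(0)=0$, $\nabla F(0)=0$ and $\nabla F$ is $\ell$-Lipschitz. The product rule then gives
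$$\|\nabla^2(\chi F)-\chi\nabla^2F\|\le3\ell\eta\quad\text{almost everywhere.}\tag{4}$$

**Lemma 3** (an invariant extension). *Let $\eta\in(0,1)$ and $R\ge1$. There is an even $C^\infty$ function $\Psi$ on $W(E)$, with $\Psi(0)=0$ and bounded derivatives of each order $\ge2$, such that:*

1. *$\Psi\circ\tilde O=\Psi$ for every orthogonal $O$, and $-\eta I\preceq\nabla^2\Psi\preceq(2+\eta)I$.*
2. *The function $\psi=\Psi\circ V_c$, which does not depend on $c$, satisfies $\nabla^2\psi(x)\preceq(1-\mu_1+\eta)I$ for $\|x\|\le2R$.*
3. *For $1/8\le\|x\|\le1$, we have $\|\nabla\psi(x)-(I-H)x\|\le\eta$ and $\|\nabla^3\psi(x)\|\le\eta$.*

*Proof.* Define
$$\phi(u)=\max_{\|c'\|=1}\langle V_{c'}^\top u,AV_{c'}^\top u\rangle,\qquad\Psi_0(w)=\min_u\{\phi(u)+\|w-u\|^2\}.$$
The function $\phi$ is convex, even, invariant and zero at the origin. Its Moreau envelope $\Psi_0$ inherits these properties and has a $2$-Lipschitz gradient.

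Take $u=V_cy$ with $y\ne0$, and put $t=\langle c,c'\rangle$. By the form of $A$, the quantity maximized in $\phi(u)$ equals
$$p(t)=\frac{2q_0}\pi\int_0^{|t|}\Big(\sum_ky_kr^{2k-1}\Big)^2\frac{dr}r+\epsilon\sum_ky_k^2t^{4k-2}.$$
This is strictly increasing in $|t|$, and $p'(1)>0$. The only maximizers are therefore $c'=\pm c$, and the Hessian on the sphere at these points is $-p'(1)I$.

The maximized quantity is even in $c'$ for every $u$. By compactness and the implicit function theorem, the maximizing pair depends smoothly on $u$ near $V_cy$. Hence $\phi$ is $C^\infty$ near $V_cy$, with
$$\phi(V_cy)=\langle y,Ay\rangle,\qquad\nabla\phi(V_cy)=2V_cAy.$$

The minimizer $u$ defining $\Psi_0(w)$ solves $w=u+\frac12\nabla\phi(u)$ wherever $\phi$ is differentiable. This map sends $V_cy$ to $V_c(I+A)y$, and its Jacobian there is $\succeq I$. By the inverse function theorem, $\Psi_0$ is $C^\infty$ near $V_cx$ for every $x\ne0$. Moreover,
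$$\Psi_0(V_cx)=\langle x,A(I+A)^{-1}x\rangle=\tfrac12\langle x,(I-H)x\rangle .$$

Let $\chi_0$ be an $(\eta/12)$-cutoff that vanishes near $0$ and equals $1$ for $\|w\|\ge1/10$. The product $\chi_0\Psi_0$ is $C^\infty$ on a neighborhood of the whole subspace $V_c\mathbb R^K$. By (4), it satisfies item 1 almost everywhere and item 2 with $\eta/2$ in place of $\eta$. It satisfies item 3 with no error.

Convolve it with a smooth radial probability density of small support, and subtract the value at $0$. This preserves evenness and item 1, and makes the derivatives of each order $\ge2$ bounded. As the support shrinks, the derivatives converge uniformly on $\{V_cx:\|x\|\le2R\}$. This gives items 2 and 3. $\square$

**Labels.** Fix an integer $M$ with $2M^{-1/2}\le\min_{k\le2N}\bar\alpha_k$. We use a countable set of labels, each with a *lifetime* in $\mathbb Z$:

- a root $o$, with lifetime $\mathbb Z$;
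- for each $j\in\mathbb Z$, a noise label $\mathsf n_j$, with lifetime $\{j-N,\dots,j+N\}$;
- for each integer interval with $n\in\{1,\dots,2N\}$ elements, $M(M+1)^{2N-n}$ fillers with that lifetime.

Let $\Lambda_i$ be the finite set of labels alive at time $i$. We consider random vectors $g_{\mathbf w}$ indexed by finite words $\mathbf w$ of labels.

**Lemma 4** (mixing). *Suppose that the vectors $g_{o\cdots o}$ are deterministic and that all other $g_{\mathbf w}$ are i.i.d. Let $(l_i)$ be stationary, with $l_i$ a function of the $g_{\mathbf w}$ for words over $\Lambda_i$. Suppose that $l_i$ is unchanged by every permutation of labels that preserves $\Lambda_i$ and fixes $o$ and $\mathsf n_i$. Then Assumption 3 holds.*

*Proof.* We use an orthogonality argument of the kind found in Dembo et al. (2001). For a set $\Lambda$ of non-root labels, let $P_\Lambda$ be the conditional expectation given the $g_{\mathbf w}$ for words over $\Lambda\cup\{o\}$. Independence gives $P_\Lambda P_{\Lambda'}=P_{\Lambda\cap\Lambda'}$ and $P_\emptyset=\mathbb E$. No non-root label is alive at two times more than $2N$ apart, so $\alpha(k)=0$ for $k>2N$.

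Let $X$ and $Y$ be centered, unit variance functions of $(l_i)_{i\le0}$ and $(l_i)_{i\ge1}$ respectively. Let $\mathcal S$ be the set of non-root labels alive at both $0$ and $1$. Then $\mathbb E[XY]=\langle P_{\mathcal S}X,P_{\mathcal S}Y\rangle$. Split $\mathcal S$ into
$$\mathcal S_-=\mathcal S\cap\{\mathsf n_j:j\le0\},\qquad\mathcal S_+=\mathcal S\setminus\mathcal S_- .$$

The lifetime of a label in $\mathcal S$ meets $(-\infty,0]$ in an interval with some number $n\le2N$ of elements. The number of labels of $\mathcal S$ with this trace is at most
$$1+\sum_{n'=n+1}^{2N}M(M+1)^{2N-n'}=(M+1)^{2N-n}.$$
There are $M$ times as many fillers whose entire lifetime is this trace. We can therefore choose disjoint sets of fillers $\mathcal S^1,\dots,\mathcal S^M$ outside $\mathcal S$, each matched with $\mathcal S_+$ by a bijection that preserves traces.

Exchanging $\mathcal S_+$ with $\mathcal S^p$ preserves the law of $(g_{\mathbf w})$ and leaves every $l_i$ with $i\le0$ unchanged. Hence
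$$\|(P_{\mathcal S}-P_{\mathcal S_-})X\|_2=\|(P_{\mathcal S_-\cup\mathcal S^p}-P_{\mathcal S_-})X\|_2,\qquad p=1,\dots,M.$$
The $M$ operators on the right are mutually orthogonal projections. Bessel's inequality gives $\|(P_{\mathcal S}-P_{\mathcal S_-})X\|_2\le M^{-1/2}$.

The same argument, with traces on $[1,\infty)$ and with $\mathcal S_-$ exchanged, gives $\|(P_{\mathcal S}-P_{\mathcal S_+})Y\|_2\le M^{-1/2}$. Since $P_{\mathcal S_-}P_{\mathcal S_+}=\mathbb E$, we have $\langle P_{\mathcal S_-}X,P_{\mathcal S_+}Y\rangle=0$. Thus $|\mathbb E[XY]|\le2M^{-1/2}$. Taking normalized indicators gives $\alpha(k)\le2M^{-1/2}\le\bar\alpha_k$ for $k\le2N$. $\square$

*Proof of Theorem 1.*

**Step 1: parameters.** Let $x^\circ=bH^{-1}e_1=b(2z-e_1)$, with $b>0$ chosen so that $\|x^\circ\|=1/4$. Since $z_1\ge1$, we have $1/(8\|z\|)\le b\le1/4$. Put
$$t=1-\frac2{N+1},\qquad\Delta^2=2\sum_{k\le K}(1-t^{2k-1})(x^\circ_k)^2 .$$
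Note that $\Delta\le1/2$. For $k>N$ we have $t^{2k-1}\le e^{-2}$, so Lemma 2 gives
$$\Delta^2\ge\sum_{k>N}(x_k^\circ)^2\ge\frac{c_1}{16}q^2N^{-\omega}.\tag{5}$$

Choose $\eta>0$ such that
$$\eta\le\frac1{100},\qquad\eta\le\frac{\mu\Delta}{32},\qquad\frac{\mu_1-11\eta}{1+15\eta}\ge\mu .$$
Let $\chi$ be an $\eta$-cutoff on $\mathbb R^d$ that equals $1$ on the unit ball and vanishes outside a ball of radius $R=R(\eta)$. Take $\Psi$ from Lemma 3. The spaces $\mathbb R^{\Lambda_i}$ all have the same dimension and $\Psi$ is invariant, so $\Psi$ is well defined on each $W_i=W(\mathbb R^{\Lambda_i})$. Neither $\eta$, $R$ nor $\Psi$ depends on $d$, which we choose last.

**Step 2: the streams.** The standard basis of $W_i$ is indexed by the words over $\Lambda_i$ of lengths $1,3,\dots,2K-1$. Write $\mathbf e_o,\mathbf e_{\mathsf n_j},\dots$ for the basis vectors of $\mathbb R^{\Lambda_i}$, and let $c=\mathbf e_o$.

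Let $G_i:W_i\to\mathbb R^d$ be the matrix with columns $g_{\mathbf w}$. The matrix $U=G_iV_c$ collects the $K$ columns $g_{o\cdots o}$ and does not depend on $i$. Under $\mathbb P_U$, the matrix $U$ is fixed and all other columns are i.i.d. $\mathcal N(0,I_d/d)$. Define $l_i=f_i/(1+15\eta)$, where
$$f_i(\theta)=\tfrac12\|\theta\|^2-\mathbb 1_{\{\|G_i\|\le1+\eta\}}\Big[\chi(\theta)\Psi(G_i^\top\theta)+b\langle g_o+g_{\mathsf n_i},\theta\rangle\Big].\tag{6}$$

Shifting all lifetimes shows that $(l_i)$ is stationary under $\mathbb P_U$. Since $\Psi$ is invariant, Lemma 4 gives Assumption 3.

On the event in (6), the Hessian of $\Psi\circ G_i^\top$ lies between $-2\eta I$ and $(2+6\eta)I$. By (4), $\|\nabla^2f_i\|\le1+15\eta$. Also $\|\nabla f_i(0)\|\le\sqrt2\,b(1+\eta)\le1$. Hence Assumption 1 holds.

**Step 3: the objectives.** Call $U$ *good* if $\|U^\top U-I\|\le d^{-1/4}$. All limits below are as $d\to\infty$, uniformly over good $U$.

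The matrix $G_i^\top G_i-I$ has a fixed number of entries, and each tends to zero in probability. Hence the event in (6) has probability tending to one. Moreover, for deterministic $v\in\mathbb R^d$,
$$\mathbb E_U\|G_i^\top v-V_cU^\top v\|^2\le\|v\|^2\dim(W_i)/d .\tag{7}$$

Let $\bar F(\theta)=\mathbb E_U[\mathbb 1_{\{\|G_i\|\le1+\eta\}}\Psi(G_i^\top\theta)]$. For $k\le3$ and unit vectors $v_1,\dots,v_k$,
$$\nabla^k\bar F(\theta)[v_1,\dots,v_k]=\mathbb E_U\big[\mathbb 1_{\{\|G_i\|\le1+\eta\}}\nabla^k\Psi(G_i^\top\theta)[G_i^\top v_1,\dots,G_i^\top v_k]\big].$$
Each $\nabla^k\Psi$ with $k\ge1$ is Lipschitz, so (7) yields
$$\sup_{\|\theta\|\le R}\|\nabla^k\bar F(\theta)-\nabla^k(\psi\circ U^\top)(\theta)\|\to0,\qquad k=1,2,3.\tag{8}$$

Write $\bar f=\mathbb E_Uf_i=(1+15\eta)L$. Then
$$\bar f(\theta)=\tfrac12\|\theta\|^2-\chi(\theta)\bar F(\theta)-b\langle h,\theta\rangle,\qquad\|h-Ue_1\|\to0 .$$
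We now check Assumption 2 for large $d$.

*Strong convexity.* By (8) and item 2 of Lemma 3, $\nabla^2\bar F\preceq(1-\mu_1+2\eta)I$ on the support of $\chi$. By (4), $\nabla^2\bar f\succeq(\mu_1-11\eta)I$ everywhere. Hence $L$ is $\mu$-strongly convex.

*The minimizer.* By (8), item 3 and $Hx^\circ=be_1$, we have $\|\nabla\bar f(Ux^\circ)\|\le2\eta$. The minimizer $\theta^*_U$ therefore satisfies
$$\|\theta^*_U-Ux^\circ\|\le2\eta/\mu\le\Delta/16\le1/32.\tag{9}$$
In particular, $\|\theta_U^*\|\le1$.

*Condition (1).* If $\|\theta-\theta^*_U\|\le1/16$, then $\|\theta\|<1$ and $1/8\le\|U^\top\theta\|\le1$. On this ball, (8) and item 3 give $\|\nabla^3L\|\le1$, which implies (1). Outside it, $0\preceq\nabla^2L\preceq I$ gives (1) with constant $16$.

Thus $\mathbb P_U\in\mathcal P_d$ for every good $U$.

**Step 4: a symmetry of the data.** Now draw the columns of $U$ independently from $\mathcal N(0,I_d/d)$ as well. Let $G$ be the matrix of the columns $g_{\mathbf w}$ for words over $\Lambda_1\cup\dots\cup\Lambda_N$ of lengths $1,3,\dots,2K-1$. Its entries are i.i.d. Gaussian.

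Let $O$ be the reflection with normal vector
$$\mathbf e_o-\sum_{j=1}^N\mathbf e_{\mathsf n_j}.$$
For $1\le i\le N$, this vector lies in $\mathbb R^{\Lambda_i}$ and is orthogonal to $\mathbf e_o+\mathbf e_{\mathsf n_i}$. Hence $O$ preserves $\mathbb R^{\Lambda_i}$ and fixes $\mathbf e_o+\mathbf e_{\mathsf n_i}$. Also $\langle c,Oc\rangle=t$.

Replace $G$ by $G\tilde O$, which has the same law. For $1\le i\le N$, this leaves $\|G_i\|$, $\Psi\circ G_i^\top$ and $g_o+g_{\mathsf n_i}$ unchanged. It therefore leaves $l_1,\dots,l_N$ unchanged, while it turns $U=GV_c$ into $U'=GV_{Oc}$. So $(U,l_1,\dots,l_N)$ and $(U',l_1,\dots,l_N)$ have the same law.

Let $\mathsf r$ be the worst-case risk of an estimate $\hat\theta$ over $\mathcal P_d$. Since $\|\theta^*_U-\theta^*_{U'}\|^2\le2\|\hat\theta-\theta^*_U\|^2+2\|\hat\theta-\theta^*_{U'}\|^2$, we obtain
$$4\mathsf r\ge\mathbb E\big[\mathbb 1_{\{U,U'\text{ good}\}}\|\theta_U^*-\theta_{U'}^*\|^2\big].$$
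As $d\to\infty$, both matrices are good with probability tending to one. In addition, $\|(U-U')x^\circ\|$ tends in probability to $\|(V_c-V_{Oc})x^\circ\|=\Delta$.

By (9), for large $d$ there is probability at least $1/2$ that both matrices are good and $\|\theta^*_U-\theta^*_{U'}\|\ge\Delta/2$. Thus $\mathsf r\ge\Delta^2/32$, and (5) concludes the proof. $\square$

### 6.2. Proofs for Section 3.2

Each step of the method makes sense for any $1$-Lipschitz map $F$ in place of $F_t$. An $a$-step has *gain* $1/a$, and its *evaluation point* is $\xi$ in (2). A gradient step has gain $2$, and its evaluation point is its input.

**Lemma 5** (stability). *Let $F$ and $\hat F$ be $1$-Lipschitz. Suppose that a step of gain $\gamma$ sends $\theta$ to $\theta^+$ under $F$, with evaluation point $\xi$, and sends $\hat\theta$ to $\hat\theta^+$ under $\hat F$. Then*
$$\|\hat\theta^+-\theta^+\|\le\gamma\big(\|\hat\theta-\theta\|+2\|\hat F(\xi)-F(\xi)\|\big).$$

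*Proof.* For a gradient step this is the triangle inequality.

For an $a$-step, first compare two inputs under the same map $\hat F$. Let $u$ be the difference of the evaluation points, and $v$ the difference of the values of $\hat F$ at these points. The inputs differ by $u-av$ and the outputs by $u-v/a$. Since
$$\|au-v\|^2-\|u-av\|^2=(1-a^2)(\|v\|^2-\|u\|^2)\le0,$$
the step is $(1/a)$-Lipschitz.

Now let $e=\hat F(\xi)-F(\xi)$. Under $\hat F$, the input $\theta-ae$ has evaluation point $\xi$ and output $\theta^+-e/a$. Hence
$$\|\hat\theta^+-\theta^+\|\le a^{-1}\big(\|\hat\theta-\theta\|+a\|e\|+\|e\|\big).\qquad\square$$

The total gain of an $m$-cycle is $Q_m=2^{10}\prod_ja_j^{-1}$. Define also
$$B_m=\max_{\mu\le\lambda\le1}(1-\lambda)^{10}\prod_{j=1}^{m^2}\Big|\frac{a_j-\lambda}{1-a_j\lambda}\Big| .$$

**Lemma 6** (gain and contraction). *As $m\to\infty$, $m^{-1}\log Q_m\to\pi\arcsin q$ and $\liminf m^{-1}\log(1/B_m)\ge\pi^2/2$.*

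*Proof.* By convergence of the Riemann sums of a decreasing integrable function,
$$m^{-1}\log Q_m\to\int_0^\infty\log\frac{\cosh u+q}{\cosh u-q}\,du .$$
This integral vanishes at $q=0$. Its derivative in $q$ is
$$\int_0^\infty\frac{2\cosh u}{\sinh^2u+1-q^2}\,du=\frac{\pi}{\sqrt{1-q^2}}.$$
This proves the first claim.

For the second, write $\lambda\in[\mu,1)$ as $(\cosh v-q)/(\cosh v+q)$ with $v\ge0$. Then $1-\lambda\le4e^{-v}$ and
$$\frac{a_j-\lambda}{1-a_j\lambda}=\frac{\cosh u_j-\cosh v}{\cosh u_j+\cosh v}=\tanh\frac{u_j-v}2\,\tanh\frac{u_j+v}2 .$$
If $v\ge m/2$, the expression defining $B_m$ is at most $4^{10}e^{-5m}$, and $5>\pi^2/2$.

If $v\le m/2$, it is at most $\exp(-\sum_xh(x))$, where $h(x)=\log\coth(|x|/2)$ and $x$ runs over the points $\pm u_j-v$. These points form a grid of mesh $1/m$. For each $1\le i\le m^2/2$, the grid has a point in $((i-1)/m,i/m]$ and a point in its mirror image. Since $h$ decreases in $|x|$,
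$$\sum_xh(x)\ge2\sum_{i=1}^{m^2/2}h(i/m)\ge2m\int_{1/m}^{m/2}h .$$
Finally, $\int_0^\infty h=2\sum_{k\text{ odd}}k^{-2}=\pi^2/4$. $\square$

*Proof of Theorem 2.* Let $\omega_m=1-\log Q_m/\log(1/B_m)$. Lemma 6 gives
$$\liminf_m\omega_m\ge1-\frac2\pi\arcsin q=\omega .$$
Fix $m$ with $\omega_m>\max\{\omega-\varepsilon,0\}$. Write $Q=Q_m$, $B=B_m$ and $r=QB$, so that $r<1$. Constants denoted by $C$ do not depend on $d$ or $N$.

**The noiseless run.** Suppose that $F$ is $1$-Lipschitz and $F(\theta^*)=0$. Every step then fixes $\theta^*$. By Lemma 5, it multiplies the distance to $\theta^*$ by at most its gain. For an $a$-step, we also have $\|\xi-\theta^*\|\le\|\theta-\theta^*\|/(1-a)$. Hence all evaluation points of a cycle started at $\theta$ lie within $C\|\theta-\theta^*\|$ of $\theta^*$.

Take the linearization $F(\theta)=\nabla^2L(\theta^*)(\theta-\theta^*)$. Along an eigenvector with eigenvalue $\lambda\in[\mu,1]$, a cycle multiplies $\theta-\theta^*$ by
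$$(1-\lambda)^{10}\prod_j\frac{1-\lambda/a_j}{1-a_j\lambda}.$$
This factor has modulus at most $2^{-10}r$.

By (1), $\|\nabla L(\xi)-F(\xi)\|\le C'_\nabla\|\xi-\theta^*\|^2/2$. Apply Lemma 5 with $\hat F=\nabla L$ at each step of the cycle. It shows that a cycle run with $\nabla L$ from $\theta$ ends within
$$2^{-10}r\|\theta-\theta^*\|+C\|\theta-\theta^*\|^2$$
of $\theta^*$. Hence there is $\varrho\in(0,1]$, depending only on $(m,\mu,C'_\nabla)$, such that a cycle contracts the distance to $\theta^*$ by the factor $r$ whenever that distance is at most $\varrho$.

A gradient step with $\nabla L$ contracts this distance by the factor $1-\mu$. Choose $k_0$ with $(1-\mu)^{k_0}\le\varrho$. Let $(\tilde\theta_t)$ be the whole method run with $\nabla L$ in place of every $F_t$. Then $\|\tilde\theta_T-\theta^*\|\le r^J$. The evaluation points $\tilde\xi_t$ of this run are deterministic and bounded by $C$.

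**The noisy run.** Every gain is at least one, and the product of all gains is $2^{k_0}Q^J$. Iterating Lemma 5 gives
$$\|\theta_T-\tilde\theta_T\|\le2^{k_0+1}Q^J\sum_{t=1}^T\|F_t(\tilde\xi_t)-\nabla L(\tilde\xi_t)\| .$$
Suppose that $T\le N$, so that each batch has at least $N/(2T)$ losses. Lemma 1 and Minkowski's inequality yield
$$\mathbb E\|\theta_T-\theta^*\|^2\le2r^{2J}+CT^3Q^{2J}/N .$$

Take $J=\lceil\log N/(2\log(1/B))\rceil$. Then $r^{2J}\le N^{-\omega_m}$, $Q^{2J}/N\le Q^2N^{-\omega_m}$ and $T\le C\log N$. Therefore
$$\mathbb E\|\theta_T-\theta^*\|^2\le C(\log N)^3N^{-\omega_m}\le CN^{-\omega+\varepsilon}.$$
The case $T>N$ occurs only for $N$ below a constant. The error is then at most one, which $C$ absorbs. $\square$

## References

Agarwal, A., Duchi, J.C., 2013. The generalization ability of online algorithms for dependent data. IEEE Transactions on Information Theory 59, 573–587.

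Ahlfors, L.V., 1973. Conformal Invariants. McGraw-Hill.

Berbee, H.C.P., 1979. Random Walks with Stationary Increments and Renewal Theory. Mathematical Centre Tracts 112.

Bresler, G., Jain, P., Nagaraj, D., Netrapalli, P., Wu, X., 2020. Least squares regression with Markovian data: fundamental limits and algorithms. arXiv:2006.08916.

Dehling, H., 1983. A note on a theorem of Berkes and Philipp. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 62, 39–42.

Dehling, H., Philipp, W., 1982. Almost sure invariance principles for weakly dependent vector-valued random variables. Annals of Probability 10, 689–701.

Dembo, A., Kagan, A., Shepp, L.A., 2001. Remarks on the maximum correlation coefficient. Bernoulli 7, 343–350.

Duchi, J.C., Agarwal, A., Johansson, M., Jordan, M.I., 2012. Ergodic mirror descent. SIAM Journal on Optimization 22, 1549–1578.

Even, M., 2023. Stochastic gradient descent under Markovian sampling schemes. arXiv:2302.14428.

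Feldman, V., 2016. Generalization of ERM in stochastic convex optimization: the dimension strikes back. Advances in Neural Information Processing Systems 29.

Foret, P., Kleiner, A., Mobahi, H., Neyshabur, B., 2021. Sharpness-aware minimization for efficiently improving generalization. International Conference on Learning Representations.

Godichon-Baggioni, A., Werge, N., Wintenberger, O., 2022. Learning from time-dependent streaming data with online stochastic algorithms. arXiv:2205.12549. Revised version in Transactions on Machine Learning Research, 2023. We follow the numbering of the earlier preprint.

Hardy, G.H., Littlewood, J.E., Pólya, G., 1952. Inequalities, 2nd ed. Cambridge University Press.

Krivine, J.-L., 1979. Constantes de Grothendieck et fonctions de type positif sur les sphères. Advances in Mathematics 31, 16–30.

Nemirovski, A., Juditsky, A., Lan, G., Shapiro, A., 2009. Robust stochastic approximation approach to stochastic programming. SIAM Journal on Optimization 19, 1574–1609.

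Nesterov, Y., 2018. Lectures on Convex Optimization. Springer.

Newman, D.J., 1964. Rational approximation to $|x|$. Michigan Mathematical Journal 11, 11–14.

Rio, E., 2017. Asymptotic Theory of Weakly Dependent Random Processes. Springer.

Sarkar, D., Chakrabartty, A., Aggarwal, V., 2026. High-probability PL-SGD with Markovian noise: optimal mixing and tail dependence. arXiv:2606.26316.

Shalev-Shwartz, S., Shamir, O., Srebro, N., Sridharan, K., 2010. Learnability, stability and uniform convergence. Journal of Machine Learning Research 11, 2635–2670.

Steinwart, I., Christmann, A., 2009. Fast learning from non-i.i.d. observations. Advances in Neural Information Processing Systems 22.

Wachspress, E.L., 1962. Optimum alternating-direction-implicit iteration parameters for a model problem. Journal of the Society for Industrial and Applied Mathematics 10, 339–350.
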